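# A short convergence proof for tensor *Z*-eigenvalue complementarity relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng proposed semidefinite relaxations for the complementarity $Z$-eigenvalues of a real tensor and stated a convergence theorem for them. We give a short proof of this theorem, with two necessary corrections. Finite convergence, for a tensor with finitely many such eigenvalues, follows from the real Nullstellensatz and one inequality in one variable. Asymptotic convergence and the extraction of eigenvectors are proved by elementary means. The corrections are that finite convergence of the moment bounds requires, in general, the products of the inequality constraints, and that for tensors of even order the rank test must be applied below the relaxation order. Counterexamples show that neither can be omitted.

**Keywords** Complementarity $Z$-eigenvalue · Semidefinite relaxation · Finite convergence · Flat truncation

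**Mathematics Subject Classification** 15A18 · 90C22 · 14P10

## 1 Introduction

Write $T^m(\mathbb R^n)$ for the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and put

$$\mathcal Ax^{m-1}:=\Big(\sum_{i_2,\dots,i_m}a_{ji_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le j\le n},\qquad \mathcal Ax^m:=x^T\mathcal Ax^{m-1}.$$

**Definition 1.1** ([16]) A real number $\lambda$ is a *CZ-eigenvalue* of $\mathcal A$, with *CZ-eigenvector* $x\in\mathbb R^n$, if

$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^Tx=1.$$

The set of CZ-eigenvalues is denoted by $Z(\mathcal A)$.

Cui, Dai and Nie [5] used Lasserre's relaxations [8] to compute the real eigenvalues of symmetric tensors. Nie and Zhang [12] treated nonsymmetric tensors, and Fan, Nie and Zhou [7] treated complementarity eigenvalues. Zeng [16] adapted the method to CZ-eigenvalues. The main result there, Theorem 3.1, covers infeasibility, asymptotic convergence, finite convergence and the extraction of eigenvectors.

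The proof in [16] follows those of Nie [11] and Nie and Zhang [12], which are the closest arguments we know. It takes asymptotic convergence from Lasserre's theorem, and thus from Putinar's Positivstellensatz [14]. Extraction rests on the flat extension theorem of Curto and Fialkow [6]. For finite convergence it builds a sum of squares by Lagrange interpolation, subtracts it from the objective, applies the Positivstellensatz to the remainder, and splits the remainder using a lemma of [11].

Our proof uses neither Putinar's theorem nor the flat extension theorem. The only nonelementary tool is the real Nullstellensatz, and it is applied once.

- For finite convergence, we add to the objective $f$ a large multiple of an even power of $\prod_j(f-\lambda_j)$. The result is a nonnegative polynomial in the single variable $f$, so the interpolation and splitting steps disappear. Nie [11] introduced the idea of varying only the scalar in front of a fixed Nullstellensatz certificate.
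- For asymptotic convergence and infeasibility, we penalize the constraints on a cube and apply a Bernstein operator. The scheme is that of Schweighofer [15] and Averkov [1], with the classical Bernstein argument in place of the theorems of Pólya and Handelman.
- For extraction, we diagonalize commuting symmetric matrices. This is the truncated GNS construction; see López Quijorna [9].

Two assertions of [16, Theorem 3.1] are false as printed, so we prove them in corrected form.

1. The sum of squares problem in [16] uses all products of the inequality constraints, but the moment problem presented as its dual does not. Without the products, the moment bounds need not converge finitely (Example 4.1). We prove finite convergence with the products. We also prove it without them when every principal subtensor has finitely many $Z$-eigenvalues, which includes all symmetric tensors.
2. For even $m$, the rank test can give a false conclusion when the truncation order equals the relaxation order (Example 4.2). We prove it in every other case.

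All remaining assertions are proved as printed.

Section 2 fixes notation and states the facts we use. Section 3 contains the theorem and its proof. The counterexamples, on which the proof does not depend, are in Sect. 4. Section 5 concludes.

## 2 Preliminaries

Let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$, and let $\Sigma[x]$ be the cone of sums of squares (SOS). Let $h$ and $G$ be tuples of polynomials.

The set $I_d(h)$ consists of the sums $\sum_jp_jh_j$ whose terms have degree at most $d$. The set $Q_k(G)$ consists of the sums $\sigma_0+\sum_j\sigma_jG_j$, with all $\sigma_j\in\Sigma[x]$, whose terms have degree at most $2k$. Let $\widehat G$ list the products of the nonempty subfamilies of $G$, and put $Pr_k(G):=Q_k(\widehat G)$. The unions over all degrees are $I(h)$, $Q(G)$ and $Pr(G)$.

A vector $y=(y_\alpha)_{|\alpha|\le2k}$ acts on $\mathbb R[x]_{2k}$ by $\langle\sum p_\alpha x^\alpha,y\rangle:=\sum p_\alpha y_\alpha$. A point $u$ gives the vector $[u]_{2k}:=(u^\alpha)_{|\alpha|\le 2k}$.

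The localizing matrix $L_w^{(k)}(y)$ is the matrix of the form $(p,q)\mapsto\langle wpq,y\rangle$ on $\mathbb R[x]_{k-\lceil\deg w/2\rceil}$. It is empty if $\deg w>2k$, and for a tuple it is block diagonal. The moment matrices are $M_t(y):=L_1^{(t)}(y)$ for $t\le k$. With $h$ fixed, let

$$F_k(G):=\{y:\ \langle1,y\rangle=1,\ L_h^{(k)}(y)=0,\ M_k(y)\succeq0,\ L_G^{(k)}(y)\succeq0\}.$$

These definitions give

$$\langle q,y\rangle\ge0\quad\text{for } y\in F_k(G),\ q\in I_{2N}(h)+Q_N(G),\ N<k.\tag{2.1}$$

The strict inequality $N<k$ allows for entries of $h$ of odd degree.

Besides linear algebra, we use three classical facts.

**(F1)** A polynomial in one variable that is nonnegative on $\mathbb R$ is SOS.

**(F2)** *Real Nullstellensatz* [3, Corollary 4.4.3]. If $q$ vanishes on $\{x\in\mathbb R^n:h(x)=0,\ G(x)\ge0\}$, then $-q^{2\ell}\in I(h)+Pr(G)$ for some $\ell\ge1$.

**(F3)** *Bernstein approximation* [10]. For $\psi$ continuous on $C:=[-1,1]^n$, the polynomials

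$$B_N\psi:=\sum_{\alpha\in\{0,\dots,N\}^n}\psi\Big(\frac{2\alpha}N-\mathbf 1\Big)\prod_{j=1}^n\binom N{\alpha_j}\Big(\frac{1+x_j}2\Big)^{\alpha_j}\Big(\frac{1-x_j}2\Big)^{N-\alpha_j}$$

converge to $\psi$ uniformly on $C$. Each $B_N$ maps $\mathbb R[x]_d$ into itself.

## 3 Relaxations for the *CZ*-eigenvalues

Put

$$f:=\mathcal Ax^m,\qquad b:=f\,x-\mathcal Ax^{m-1},\qquad g:=(x,b),\qquad h:=(x_1b_1,\dots,x_nb_n,\ x^Tx-1).$$

In Definition 1.1, orthogonality forces $\lambda=f(x)$. Hence the CZ-eigenvectors form the compact set $K_1:=\{h=0,\ g\ge0\}$, and $Z(\mathcal A)=f(K_1)$.

### 3.1 The first *CZ*-eigenvalue

If $Z(\mathcal A)\neq\emptyset$, compactness gives a smallest CZ-eigenvalue $\lambda_1=\min_{K_1}f$. Set $g^{(1)}:=g$ and $k_0:=\lceil m/2\rceil$. For $i=1$ and $k\ge k_0$, consider

$$\rho_k^{(i)}:=\inf\{\langle f,y\rangle:\ y\in F_k(g^{(i)})\},\tag{3.1}$$

$$\widehat\rho_k^{(i)}:=\inf\{\langle f,y\rangle:\ y\in F_k(\widehat{g^{(i)}})\},\tag{3.2}$$

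$$\eta_k^{(i)}:=\sup\{\gamma:\ f-\gamma\in I_{2k}(h)+Pr_k(g^{(i)})\}.\tag{3.3}$$

Problems (3.1) and (3.3) are those of [16]. The moment problem that corresponds to (3.3) is (3.2).

### 3.2 The subsequent *CZ*-eigenvalues

Let $i\ge2$. Suppose that the $i$th smallest CZ-eigenvalue $\lambda_i$ exists and that $0<\delta<\lambda_i-\lambda_{i-1}$. Put

$$g^{(i)}:=(g,\ f-\lambda_{i-1}-\delta),\qquad K_i:=\{h=0,\ g^{(i)}\ge0\}.$$

Then $\lambda_i=\min_{K_i}f$, and the relaxations are again (3.1)–(3.3).

For any $i\ge 1$, let $W_i$ consist of the entries of $g^{(i)}$ and the two polynomials $\pm(x^Tx-1)$. All of them have degree at most $m+1$. Since $\sum_jx_jb_j=(x^Tx-1)f$, the equations $x_jb_j=0$ follow from the other constraints. Thus

$$K_i=\{x:\ w(x)\ge0\text{ for all }w\in W_i\}.\tag{3.4}$$

### 3.3 Convergence of the relaxations

We need two certificates. The first is the case of Putinar's theorem that arises here, and it has a direct proof.

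**Lemma 3.1** *If a polynomial $q$ is positive on $K_i$, which may be empty, then $q\in I(h)+Q(g^{(i)})$.*

*Proof* Let $w_-:=\max(-w,0)$. By (3.4), the function $\sum_{w\in W_i}w_-^3$ is positive on the compact set $\{x\in C:q(x)\le0\}$. So $q+c\sum w_-^3>0$ on $C$ for some $c>0$. We have $w_-^3=-w\,w_-^2$. Approximating $\sqrt c\,w_-$ uniformly by polynomials $s_w$ therefore gives

$$\tilde q:=q-\sum_{w\in W_i}w\,s_w^2>0\quad\text{on }C.$$

On the finite-dimensional space $\mathbb R[x]_{\deg\tilde q}$, the operators $B_N$ tend to the identity. For large $N$ they are thus invertible, and $B_N^{-1}\tilde q>0$ on $C$. Hence $\tilde q=B_N(B_N^{-1}\tilde q)$ is a positive combination of products of the polynomials $1\pm x_j$. Finally,

$$2(1\pm x_j)=(1\pm x_j)^2+\sum_{l\ne j}x_l^2-(x^Tx-1)\in\Sigma[x]+I(h),$$

and this cone is closed under multiplication. So it contains $\tilde q$, and the claim follows. □

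The second certificate has a degree that does not grow as $\gamma$ approaches the minimum.

**Lemma 3.2** *Suppose $f$ takes finitely many values on a nonempty set $\{h=0,\ G\ge0\}$, the least being $\lambda$. Then there is an $N$ such that $f-\gamma\in I_{2N}(h)+Pr_N(G)$ for all $\gamma<\lambda$.*

*Proof* Let $p(s):=\prod_\mu(s-\mu)$, the product being over these values. By (F2), $-p(f)^{2\ell}\in I_{2N}(h)+Pr_N(G)$ for some $\ell\ge1$ and $N\ge k_0$.

Let $\gamma<\lambda$. The function $(\gamma-s)/p(s)^{2\ell}$ is continuous on $(-\infty,\gamma]$ and tends to $0$ at $-\infty$, so it is bounded there by some $c>0$. Then $s-\gamma+c\,p(s)^{2\ell}\ge0$ on $\mathbb R$. By (F1), the first bracket in

$$f-\gamma=\big[f-\gamma+c\,p(f)^{2\ell}\big]+c\,\big[-p(f)^{2\ell}\big]$$

is SOS, and its degree is at most $2N$. □

**Theorem 3.1** *Let $\mathcal A\in T^m(\mathbb R^n)$.*

(i) *$Z(\mathcal A)=\emptyset$ if and only if (3.1) with $i=1$ is infeasible for some $k$. The same holds for (3.2).*

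(ii) *If $Z(\mathcal A)\ne\emptyset$, then $\lambda_1$ exists and the following hold for $i=1$.*

- (a) *As $k\to\infty$, each of $\eta_k^{(i)}$, $\rho_k^{(i)}$ and $\widehat\rho_k^{(i)}$ tends to $\lambda_i$.*
- (b) *If $Z(\mathcal A)$ is finite, then $\eta_k^{(i)}=\widehat\rho_k^{(i)}=\lambda_i$ for all large $k$.*
- (c) *Let $y^*$ be optimal for (3.1) or (3.2). Let $k_0\le t\le k$, with $t<k$ if $m$ is even, and suppose that*
$$\operatorname{rank}M_{t-k_0}(y^*)=\operatorname{rank}M_t(y^*)=:r.\tag{3.5}$$
*Then $\langle f,y^*\rangle=\lambda_i$, and $\lambda_i$ has $r$ distinct CZ-eigenvectors.*

(iii) *If $i\ge2$, $\lambda_i$ exists and $0<\delta<\lambda_i-\lambda_{i-1}$, then* (a)–(c) *hold for this $i$.*

*Proof* (i) If $u\in K_1$, then $[u]_{2k}$ is feasible for both problems. If $K_1=\emptyset$, then $-1\in I(h)+Q(g)$ by Lemma 3.1. By (2.1), both problems are then infeasible for large $k$.

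We prove (ii) and (iii) together. Evaluation at a minimizer of $f$ on $K_i$ shows that all three bounds are at most $\lambda_i$.

(a) Let $\gamma<\lambda_i$. Lemma 3.1 gives $f-\gamma\in I_{2N}(h)+Q_N(g^{(i)})$ for some $N$. By (2.1) and (3.3), all three bounds are at least $\gamma$ for $k>N$.

(b) Take $N$ from Lemma 3.2 with $G=g^{(i)}$. For $k>N$, (2.1) and (3.3) show that $\widehat\rho_k^{(i)}$ and $\eta_k^{(i)}$ are at least every $\gamma<\lambda_i$.

(c) Write $\mathscr L(p):=\langle p,y^*\rangle$. Let $H$ be the quotient of $\mathbb R[x]_t$ by the kernel of the form $\mathscr L(pq)$. It is a Euclidean space of dimension $r$. By (3.5), every class $\bar p\in H$ has a representative of degree at most $t-k_0\le t-1$. For $p,q\in\mathbb R[x]_{t-1}$,

$$\mathscr L(x_jp\cdot q)=\mathscr L(p\cdot x_jq),\qquad \mathscr L(x_jp\cdot x_lq)=\mathscr L(x_lp\cdot x_jq).$$

By the first identity, $X_j\bar p:=\overline{x_jp}$ is a well-defined symmetric operator on $H$. By the second, these operators commute.

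Choose a common orthonormal eigenbasis. Let $u_a\in\mathbb R^n$ list the eigenvalues of $X_1,\dots,X_n$ on the $a$th basis vector, and let $c_a$ be the square of the $a$th coordinate of $\bar1$. We have $\bar p=p(X)\bar1$ for $p\in\mathbb R[x]_t$, and products of two such polynomials span $\mathbb R[x]_{2t}$. Therefore

$$\mathscr L(p)=\sum_{a=1}^rc_a\,p(u_a)\qquad\text{for }p\in\mathbb R[x]_{2t}.\tag{3.6}$$

If $t<k$, then (3.6) also holds in degree $2t+1$. To see this, write a monomial of that degree as $pq$ with $\deg p=t$ and $\deg q=t+1\le k$. Choose $p'\in\mathbb R[x]_{t-1}$ in the class $\bar p$. Both sides of (3.6) vanish on $(p-p')^2$, and hence on $(p-p')q$ by the Cauchy–Schwarz inequality. They also agree on $p'q$, so they agree on $pq$.

The matrix $M_{t-k_0}(y^*)=\sum_ac_a[u_a]_{t-k_0}[u_a]_{t-k_0}^T$ has rank $r$. So all $c_a$ are positive and the vectors $[u_a]_{t-k_0}$ are linearly independent. In particular the $u_a$ are distinct, and there are $p_a\in\mathbb R[x]_{t-k_0}$ equal to $1$ at $u_a$ and to $0$ at the other points.

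For $w\in W_i$, the degree of $wp_a^2$ is at most $2t$ if $m$ is odd, and at most $2t+1<2k$ if $m$ is even. In both cases (3.6) and the feasibility of $y^*$ give

$$c_a\,w(u_a)=\mathscr L(wp_a^2)\ge0.$$

By (3.4), $u_a\in K_i$, so $f(u_a)\ge\lambda_i$. But $\sum c_a=1$ and $\sum c_af(u_a)=\mathscr L(f)\le\lambda_i$. Hence $f(u_a)=\lambda_i$ for every $a$. □

The usual flatness test, with gap $k_0+1$ in place of $k_0$, is covered for every $m$ and every $t\le k$. Indeed, it implies (3.5) with $t-1$ in place of $t$.

Under a stronger finiteness assumption, the products are not needed.

**Corollary 3.1** *In the setting of Theorem 3.1* (ii) *or* (iii)*, suppose $f$ takes finitely many values on $\{h=0\}$. Then $\rho_k^{(i)}=\lambda_i$ for all large $k$.*

*Proof* Choose $\gamma_0<\lambda_i$ such that none of these values lies in $[\gamma_0,\lambda_i)$, and put $w:=f-\gamma_0$. Lemma 3.1 gives $w\in I_{2M}(h)+Q_M(g^{(i)})$ for some $M$. Lemma 3.2, with the single inequality $w\ge0$, gives an $N$ such that

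$$f-\gamma\in I_{2N}(h)+Q_N(w)\subseteq I_{2(N+M)}(h)+Q_{N+M}(g^{(i)})$$

for all $\gamma<\lambda_i$. Now apply (2.1). □

If $h(x)=0$, then $f(x)$ is a $Z$-eigenvalue of the principal subtensor indexed by the support of $x$. So the corollary applies when every principal subtensor has finitely many $Z$-eigenvalues. By [4], this includes symmetric tensors and generic tensors.

## 4 Counterexamples

We specify each tensor by the map $x\mapsto\mathcal Ax^{m-1}$, and write $e_j$ for the coordinate vectors.

The first example shows that $\widehat\rho$ cannot be replaced by $\rho$ in Theorem 3.1(b). Its sign pattern is the standard one for a semiordering that is not an ordering (see [13]). Other failures of finite convergence are discussed in [2].

**Example 4.1** Let $\mathcal A\in T^3(\mathbb R^4)$ be given by

$$\mathcal Ax^2=-x_1x+(x_1+x_2)(x_1e_3-x_3e_1).$$

Modulo $x^Tx-1$, we have $f=-x_1$ and $b=(x_1+x_2)(x_3,0,-x_1,0)$. The conditions $x\ge0$ and $b_3\ge0$ force $x_1=0$, and $e_4\in K_1$. So $Z(\mathcal A)=\{0\}$. We show that $\rho_k^{(1)}<0$ for every $k$.

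Let $\varphi:\mathbb R[x]\to\mathbb R[[z_1,z_2]]$ be the substitution

$$x\mapsto\Big(z_1,\ z_2,\ 0,\ \sqrt{1-z_1^2-z_2^2}\Big).$$

Then $\varphi(h)=0$. The nonzero images of $1$ and of the entries of $g$ form the set

$$\Omega=\Big\{1,\ z_1,\ z_2,\ \sqrt{1-z_1^2-z_2^2},\ -z_1z_2-z_1^2\Big\}.$$

Order the monomials $z_1^\alpha z_2^\beta$ lexicographically by $(\alpha,\beta)$, and call the least term of a nonzero series its initial term. The initial terms of the elements of $\Omega$ are $1,z_1,z_2,1,-z_1z_2$.

For $\omega\in\Omega$ and $P\ne0$, the initial coefficient of $\omega P^2$ is therefore negative if both initial exponents are odd, and positive otherwise. So initial terms cannot cancel, and no positive combination of such series is zero.

Let $P$ range over the unit sphere of $\varphi(\mathbb R[x]_k)$, in any norm. The series $\omega P^2$ then form a compact subset of a finite-dimensional space, and its convex hull misses $0$. Hence some linear functional $\Lambda$ on $\mathbb R[[z_1,z_2]]$ is positive on all of them. Scale it so that $\Lambda(1)=1$. Then $y_\alpha:=\Lambda(\varphi(x^\alpha))$ defines a point of $F_k(g)$ with $\langle f,y\rangle=-\Lambda(z_1)<0$.

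The same failure occurs for $i=2$. Add a variable $x_5$ and append the component $-x_5^2$ to $\mathcal Ax^2$. The new tensor has CZ-eigenvalue $-1$ at $e_5$, and all its other CZ-eigenvectors have eigenvalue $0$. For $0<\delta<1$, set $\varphi(x_5)=0$ and add $1-\delta-z_1$ to $\Omega$. The argument above gives $\rho_k^{(2)}<0=\lambda_2$ for every $k$.

The second example shows that, for even $m$, the case $t=k$ must be excluded from Theorem 3.1(c) for both moment problems.

**Example 4.2** Put $p:=x_1^2-x_2^2$, $q:=(2x_1-x_2)(x_1-2x_2)$ and

$$v:=\big(x_3q-x_2p,\ \ x_3q+x_1p,\ \ -(x_1+x_2)q\big).$$

Let $\mathcal A\in T^4(\mathbb R^3)$ be given by $\mathcal Ax^3=(x^Tx)x-v$. Since $x^Tv=0$, we have $f=(x^Tx)^2$. The entries of $b$ have degree $5$, and $b=v$ on the unit sphere.

Let $x\in K_1$ with $x\ne e_3$. Then $v_3\ge0$ gives $q\le0$, so $x_1,x_2>0$. Next, $v_1,v_2\ge0$ give $p=0$ and $x_3=0$. Thus $\lambda_1=1$ has exactly two CZ-eigenvectors, $e_3$ and $(1,1,0)/\sqrt2$.

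Take $k=t=3$ and $y^*:=\frac13([u_1]_6+[u_2]_6+[u_3]_6)$, where

$$u_1=\tfrac15(4,3,0),\qquad u_2=\tfrac15(3,4,0),\qquad u_3=e_3.$$

The values of $b$ at these points are $\frac7{125}(-3,4,10)$, $\frac7{125}(4,-3,10)$ and $0$. Hence

$$\langle b,y^*\rangle=\frac7{375}(1,1,20),\qquad \big(\langle b_jx_l,y^*\rangle\big)_{j,l}=\frac{49}{1875}\begin{pmatrix}0&1&0\\1&0&0\\10&10&0\end{pmatrix}.$$

At order $3$, the constraints involving $b$ say only that these entries are nonnegative and that the diagonal of the matrix vanishes. The other constraints hold because the $u_a$ are nonnegative unit vectors. So $y^*$ is feasible for (3.1) and (3.2). It is optimal because every feasible $y$ has $\langle f,y\rangle=1$.

The $u_a$ are linearly independent, so $\operatorname{rank}M_1(y^*)=\operatorname{rank}M_3(y^*)=3$. Since $k_0=2$, condition (3.5) holds with $r=3$, although there are only two CZ-eigenvectors.

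## 5 Conclusions

The convergence theorem of [16] follows from Bernstein approximation, simultaneous diagonalization and one application of the real Nullstellensatz, once two points are corrected. For a tensor with finitely many CZ-eigenvalues, finite convergence of the moment bounds requires, in general, the products of the constraints. For tensors of even order, the rank test requires $t<k$.
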